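# On the Shape of Polarized Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the log-likelihood ratio (LLR) $\ell$ of the synthetic channels of a polar code as the block-length $N$ grows. Let $W$ be a binary memoryless symmetric channel whose LLR has finite moments of all orders, such as the binary symmetric or the Gaussian channel. We show that, for all but $o(N)$ of the good channels, the LLR has standard deviation $N^{\gamma+o(1)}$, where $\gamma$ does not depend on $W$ and $0<\gamma<\frac14$. The usual Gaussian approximation predicts $\frac14$. After centering and scaling, the LLR approaches a non-Gaussian law that depends on the index of the synthetic channel but not on $W$. We also find the second-order term of the standard deviation and its dependence on the rate. If the LLR density of $W$ is $e^{x/2}$ times a unimodal function and $\ln\tanh(|\ell|/2)$ has finite moments of all orders, as for the Gaussian channel, then the same exponent and the same laws describe $-\ln\tanh(|\ell|/2)$ on the bad channels.

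## I. Introduction

Polar codes [1] are obtained by applying the transform $W\to(W^-,W^+)$ repeatedly to a binary memoryless symmetric (BMS) channel $W$. Let $\{B_n\}$ be iid Bernoulli($\frac12$). Put $W_0=W$, and let $W_n=W_{n-1}^+$ if $B_n=1$ and $W_n=W_{n-1}^-$ otherwise. Then $W_n$ is a uniformly chosen one of the $N=2^n$ synthetic channels. Its Bhattacharyya parameter $Z_n$ converges almost surely to $Z_\infty\in\{0,1\}$, and $\mathbb P(Z_\infty=0)=I(W)$.

Almost surely on $\{Z_\infty=0\}$, for every $\beta<\frac12$,
$$Z_n\le 2^{-2^{\beta n}}\quad\text{for all large }n \tag{1}$$
(see [2], and [5] for this form). Hassani and Urbanke found the next term at both ends of the interval. Throughout, $\log$ is to base 2.

**Theorem 1 ([3], see also [4]).** *Let $0<I(W)<1$. Conditioned on $Z_\infty=0$, the law of $\frac{2}{\sqrt n}\left(\log(-\log Z_n)-\frac n2\right)$ tends to the standard normal law. Conditioned on $Z_\infty=1$, the same holds with $1-Z_n$ in place of $Z_n$.*

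This describes a polarized channel by one number. The channel itself is described by the law of its LLR $\ell_n$ under the input $0$. With $\ell_n'$ an independent copy of $\ell_n$, we have ([6], [7])
$$\ell_{n+1}\overset{d}{=}\begin{cases}\ell_n+\ell_n' & \text{if }B_{n+1}=1,\\ \ell_n\boxplus\ell_n' & \text{if }B_{n+1}=0,\end{cases}\qquad \tanh\tfrac{x\boxplus y}{2}=\tanh\tfrac x2\tanh\tfrac y2 .$$
Moreover,
$$\Pr(-\ell_n\in dx)=e^{-x}\Pr(\ell_n\in dx),\qquad Z_n=\mathrm E\,e^{-\ell_n/2}. \tag{2}$$
Here $\Pr$ and $\mathrm E$ are taken with $\{B_n\}$ fixed, while $\mathbb P$ and $\mathbb E$ refer to $\{B_n\}$.

We ask what the law of $\ell_n$ looks like once the channel has polarized, and how much of $W$ it remembers. In code construction it is commonly modeled as a Gaussian whose variance is twice its mean [8]. It is well known that $\boxplus$ does not preserve this model (see, e.g., [9]), but we know of no limit theorem for the true law.

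For large arguments, $\boxplus$ is close to a minimum. Alternating sums and minima describe directed polymers on hierarchical lattices, where nontrivial fluctuation exponents and limit laws were predicted in the physics literature [10], [11]. Lacoin and Moreno [12] proved lower bounds on the fluctuations in a related model. In the min-plus tree of [13], the operation is drawn independently at each vertex, and the behavior is quite different.

Our problem has three further features:

- The operation is drawn once per level, so there is no fixed point, and the limiting shape is itself random.
- The initial law may be discrete.
- On the bad channels, LLRs of opposite signs can cancel.

Section II states the results. Section III analyzes an auxiliary process of sums and minima and then shows that the channel follows it. Three lemmas are proved in the appendix.

## II. Main Results

We identify a law $F$ with its distribution function. We write $\mathrm{sd}(F)$ for its standard deviation, and $\widehat F$ for $F$ shifted and scaled to mean 0 and variance 1. Let $\Phi$ be the standard normal law and $Q=1-\Phi$.

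For independent $X,X'$ with law $F$, let $T_1F$ be the law of $X+X'$ and $T_0F$ the law of $\min(X,X')$. For a binary word $b=b_1\cdots b_n$, put $T_b=T_{b_n}\circ\cdots\circ T_{b_1}$. Write $B^n=B_1\cdots B_n$ and
$$\sigma_n=\mathrm{sd}(T_{B^n}\Phi).$$
We extend $\{B_n\}$ to an iid sequence indexed by $\mathbb Z$. The first theorem constructs the limiting objects, and involves no channel.

**Theorem 2.** *There are constants $0<\gamma<\frac14$ and $v>0$ for which the following hold.*

1. *Almost surely, the limit $\Psi_n=\lim_{k\to\infty}\widehat{T_{B_{n-k}\cdots B_n}G}$ exists and is the same for all laws $G$ with a log-concave density. For every fixed law $F$ we have $\mathbb P(\Psi_n=F)=0$. In particular, $\Psi_n$ is almost surely not Gaussian.*
2. *$\frac1n\log\sigma_n\to\gamma$ almost surely, and the law of $(\log\sigma_n-\gamma n)/(v\sqrt n)$ tends to $\Phi$.*

Let $\Psi_n^*$ and $\sigma_n^*$ be the same objects built from the bits $1-B_n$. We say that a sequence of laws $F_n$ *follows* $(\Psi_n,\sigma_n)$ if $\mathrm{sd}(F_n)/\sigma_n$ has a limit in $(0,\infty)$ and
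$$\sup_x|\widehat F_n(x)-\Psi_n(x)|\le 2^{-\kappa n}\quad\text{for all large }n .$$
Here $\kappa>0$ is an absolute constant supplied by the proof.

We call $W$ *unimodal* if its LLR has a density $e^{x/2}\varphi(x)$ with $\varphi$ non-increasing in $|x|$. Finally, let
$$\xi_n=-\ln\tanh(|\ell_n|/2).$$

**Theorem 3.** *Let $W$ be a BMS channel.*

1. *If $\ell_0$ has finite moments of all orders, then almost surely on $\{Z_\infty=0\}$ the law of $\ell_n$ follows $(\Psi_n,\sigma_n)$.*
2. *If $W$ is unimodal and $\xi_0$ has finite moments of all orders, then almost surely on $\{Z_\infty=1\}$ the law of $\xi_n$ follows $(\Psi^*_n,\sigma^*_n)$.*

*Discussion:* Part (1) covers the binary symmetric channel, and both parts cover the binary-input Gaussian channel. Some assumptions are needed. For the erasure channel $\ell_n\in\{0,\infty\}$, and for the binary symmetric channel a plus transform makes $\xi_n$ infinite with positive probability.

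In part (1) we have $-2\ln Z_n\le \mathrm E\ell_n\le 2^{B_1+\dots+B_n}\mathrm E|\ell_0|$, so the mean is $N^{1/2+o(1)}$ by (1). The ratio of variance to mean, which equals 2 in the Gaussian model, is therefore $N^{2\gamma-1/2+o(1)}$ and tends to zero polynomially. This statement concerns the bulk of the law, not the far tail that determines the error probability.

The standard deviation obeys a rate-dependent law parallel to Theorem 1.

**Corollary 4.** *Under the assumption of Theorem 3(1), for $0<R<I(W)$,*
$$\lim_{n\to\infty}\mathbb P\Big(Z_n\le\tfrac12,\ \ \mathrm{sd}(\ell_n)\ge 2^{\gamma n+v\sqrt n\,Q^{-1}(R/I(W))}\Big)=R .$$
*Under the assumptions of Theorem 3(2), the same holds with $Z_n$, $\ell_n$, $I(W)$ replaced by $1-Z_n$, $\xi_n$, $1-I(W)$.*

*Discussion:* The proof gives $\gamma=\frac14+\frac12\mathbb E\log\mathrm{sd}(T_0\Psi_0)$. We do not have closed forms for $\gamma$ or $v$.

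## III. Proof of the Main Results

### A. Analyzing the sum–min process

Let $\mathcal K$ be the set of laws with mean 0, variance 1 and a log-concave density. The density of $G$ is denoted by $g$. The constants $C,c>0$ may change from line to line. We use the following standard facts [15]–[17].

- $T_0$ and $T_1$ preserve log-concavity.
- Every $G\in\mathcal K$ has mass at least $1/e$ on each side of 0, and $g(x)\le\min(1,Ce^{-c|x|})$. Since $g$ is unimodal, $\int(1+|x|)^k|dg|\le C_k$.
- $\mathcal K$ is weakly compact, and weak convergence in $\mathcal K$ implies almost everywhere convergence of the densities.

Let $S(b)$ be the number of ones in a word $b$ of length $n$, and $S_k$ the number among its first $k$ letters. Then $T_bF$ is the law of $f_b(X_1,\dots,X_{2^n})$, where the $X_i$ are iid with law $F$ and $f_b$ is a minimum of sums of $2^{S(b)}$ distinct variables.

Put $r(F,b)=\mathrm{sd}(T_bF)/\mathrm{sd}(F)$. Let $\underline r(b)$ and $\overline r(b)$ be its infimum and supremum over $\mathcal K$. Under concatenation, $\underline r$ is supermultiplicative and $\overline r$ is submultiplicative. By compactness, $\underline r(b)\ge c_0^{\,n}$ for some $c_0>0$. The next lemma is proved in the appendix.

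**Lemma 5.**

*(a) $\overline r(b)\le\sqrt{12}\,2^{S(b)/2}$.*

*(b) There are $0<\gamma_0<\gamma_1<\frac14$ such that, almost surely, $2^{\gamma_0n}\le\underline r(B^n)\le\overline r(B^n)\le2^{\gamma_1n}$ for all large $n$.*

*(c) With probability tending to 1, the support of $\widehat{T_{B^n}G}$ contains $[-n^2,n^2]$ for all $G\in\mathcal K$.*

Fix an integer $p\ge3/\gamma_0$, and set $q=p+2$ and $w(x)=(1+|x|)^p$. Define
$$\|D\|=\int|D|\,w\,dx,\qquad d(F,G)=\|\widehat F-\widehat G\| .$$
Note that $w(x+y)\le w(x)w(y)$. We write $|X|_k$ for the $L^k$ norm of a random variable.

For $G\in\mathcal K$ let
$$\Pi D=D-\Big(\int D\Big)g-\Big(\int xD\Big)xg .$$
This is a projection with kernel $\mathrm{span}(g,xg)$, and its norm is bounded uniformly in $G$. For a general log-concave $G$, we define $\|D\|_G$ and $\Pi$ by first changing the argument of $D$ by the affine map that standardizes $G$.

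We record three estimates. First, since $g\le1$,
$$\sup|F-G|^2\le2\|F-G\|\qquad(G\in\mathcal K). \tag{3}$$

Second, uniformly over log-concave $G$ and all $F$ with $\epsilon=\|F-G\|_G$ small,
$$d(F,G)=\|\Pi(F-G)\|_G+O(\epsilon^2),\qquad \mathrm{sd}(F)/\mathrm{sd}(G)=1+O(\epsilon). \tag{4}$$
To see this, let $G\in\mathcal K$ and $D=F-G$. Then $F$ has mean $\mu=-\int D$ and standard deviation $\tau=1-\int xD+O(\epsilon^2)$. A change of variables gives
$$d(F,G)=(1+O(\epsilon))\,\|F-G((\cdot-\mu)/\tau)\|.$$
The bound on $|dg|$ shows that $G((x-\mu)/\tau)=G(x)-(\mu+(\tau-1)x)g(x)$ up to an error of norm $O(\epsilon^2)$. This gives (4).

Third, for each $M$,
$$d(T_{1^j}F,\Phi)\to0\ \ (j\to\infty),\quad\text{uniformly over }F\text{ with }\int|x|^q\,d\widehat F\le M. \tag{5}$$
Indeed, the Berry–Esseen and Rosenthal inequalities bound the difference of the distribution functions by $C\min(2^{-j/2},|x|^{-q})$.

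### B. The linearized process

The derivatives of $T_1$ and $T_0$ at a log-concave $G$ are
$$L_1D=2\,g*D,\qquad L_0D=2(1-G)D .$$
Let $L_b$ be their composition along the trajectory of $G$. Operator norms are taken from $\|\cdot\|_G$ to $\|\cdot\|_{T_bG}$. One step has norm at most a constant $C_1$.

The following monotonicity is the source of stability.

**Lemma 6.** *Let $G$ be log-concave, $h$ Lipschitz, and $g_i$ the density of $T_iG$. Then $L_i(gh)=g_ih_i$ with $\mathrm{Lip}(h_i)\le\mathrm{Lip}(h)$, and $h_i$ is affine if $h$ is. Moreover,*
$$\int g_1h_1=2\int gh,\qquad \Big|\int g_0h_0-\int gh\Big|\le\mathrm{sd}(G)\,\mathrm{Lip}(h).$$

*Proof.* We have $h_0=h$ and $h_1(s)=2\mathrm E[h(X)\mid X+X'=s]$. By Efron's theorem [14], for independent log-concave variables the law of $X$ given $X+X'=s$ is stochastically increasing in $s$. Apply this to the non-decreasing functions $\mathrm{Lip}(h)x\pm h(x)$, and use $2\mathrm E[X\mid X+X'=s]=s$. It follows that $\mathrm{Lip}(h)s\pm h_1(s)$ are non-decreasing on the support of $g_1$. Outside the support we extend $h_1$ with the same Lipschitz constant. The last inequality follows from $\mathrm E|X-\min(X,X')|\le\mathrm{sd}(G)$. ∎

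Next we show that a typical word turns any perturbation into one of the form $gh$, up to a small remainder. This is a splitting of Doeblin–Fortet type.

Call a word $b$ of length $K$ *regular* if it contains a one, $\underline r(b)\ge2^{\gamma_0K}$, and it has the support property of Lemma 5(c). The probability that $B^K$ is regular tends to 1.

**Lemma 7.** *For every large $K$ there is $C_K$ with the following property. Let $b$ be regular of length $K$, let $G$ be log-concave, and let $\|D\|_G\le1$. Write $\tilde G=T_bG$. Then $L_bD=\tilde gh+\tilde D$, where*
$$\|\tilde D\|_{\tilde G}\le2^{-K},\qquad \mathrm{Lip}(h)\le C_K,\qquad \sup|h|\le C_K\,\mathrm{sd}(\tilde G).$$

*Proof.* Let $G\in\mathcal K$, and let $\tilde G$ have mean $m$ and standard deviation $a\ge2^{\gamma_0K}$. Put $u(y)=(L_bD)(m+ay)$ and $Y_x=f_b(x,X_2,\dots,X_{2^K})$. By induction on the length of $b$,
$$\int\psi\,|L_bD|\le2^K\int|D(x)|\,\mathrm E\psi(Y_x)\,dx\qquad\text{for }\psi\ge0 .$$
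Since $f_b$ is 1-Lipschitz in each variable, $|Y_x-m|/a\le U+|x|/a$, where $U=|Y_{X_1}-m|/a+|X_1|$ has uniformly exponential tails. Hence
$$\int_{|y|>K^2}|u|\,w\le2^K\int|D(x)|\Big(\mathrm E[w(2U);\,U>K^2/2]+(3|x|/a)^p\Big)dx .$$
The right side is at most $2^K(Ce^{-cK^2}+3^p2^{-3K})$, which is below $2^{-K-1}$ for large $K$.

Since $b$ contains a one, $L_b$ includes a convolution with a density of bounded variation. So the $L^1$ norm and the total variation of $u$ are bounded in terms of $K$. By Helly's theorem, the restrictions $u_0=u\mathbf 1_{[-K^2,K^2]}$ lie in a compact subset of $L^1[-K^2,K^2]$. The standardized densities $\hat g$ of $\tilde G$ also form a compact set, and each is positive on $(-K^2,K^2)$.

For every pair $(u_0,\hat g)$ from these two sets there is thus a smooth compactly supported $h_*$ with $\|u_0-\hat gh_*\|<2^{-K-1}$. The same $h_*$ works for all nearby pairs, so finitely many functions $h_*$ suffice. Take $h(y)=a\,h_*((y-m)/a)$. ∎

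Define
$$\lambda(b)=\sup_G\|\Pi L_b\|,\qquad\lambda'(b)=2^{-S(b)}\sup_G\|L_b\| .$$
By Lemma 6, $L_b$ maps the kernel of $\Pi$ into the kernel of $\Pi$. Hence $\Pi L_b=\Pi L_b\Pi$, and $\lambda$ is submultiplicative.

**Lemma 8.** *There is $\alpha\in(0,1)$ such that*
$$\liminf_{n\to\infty}\ \mathbb E\big[\lambda(B^n)^\alpha+\lambda'(B^n)^\alpha+\underline r(B^n)^{-\alpha}\big]=0 .$$

*Proof.* *Step 1: bounds uniform in $n$.* Cut the sequence into blocks of length $K$, and let $n$ be a multiple of $K$. Put $\theta_i=2^{-K}$ if block $i$ is regular and $\theta_i=C_1^K$ otherwise. Fix $K$ so large that Lemma 7 applies, $\mathbb E\theta_1^{1/K}<1$, and $\mathbb E\,\underline r(B^K)^{-1/K}<1$. Put $\Theta_i=\theta_1\cdots\theta_i$ and $\Xi=\sum_{i\ge0}\Theta_i$. Then $\mathbb E\,\Xi^{1/K}<\infty$ and $\mathbb E\,\underline r(B^n)^{-1/K}\to0$.

Start from $G\in\mathcal K$ and $\|D\|\le1$. In each regular block, apply Lemma 7 to the current remainder. In the other blocks, simply propagate it. After $i$ blocks the remainder has norm at most $\Theta_i$. The piece $gh$ split off in block $i$ has $\mathrm{Lip}(h)\le C_K\Theta_{i-1}$ at all later times, by Lemma 6. Since $\|\Pi(gh)\|_G\le C\,\mathrm{Lip}(h)$ for every log-concave $G$, we get
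$$\lambda(B^n)\le C\,\Xi. \tag{6}$$

Let $a_k=\mathrm{sd}(T_{B^k}G)$. By Lemmas 6 and 7, at time $n$ the same piece satisfies
$$2^{-S_n}\Big|\int gh\Big|\le C\Theta_{i-1}\sum_{k\le n}2^{-S_k}a_k .$$
Its norm at that time is at most $C(\mathrm{Lip}(h)+|\int gh|/a_n)$. With Lemma 5(a), this gives
$$\lambda'(B^n)\le C\,\Xi\,\Gamma/\underline r(B^n),\qquad \Gamma=\sum_{k\ge0}2^{-S_k/2}.$$
Here $\mathbb E\Gamma<\infty$. For $\alpha=1/(3K)$, Hölder's inequality shows that the second and third terms in the lemma tend to 0. By (6), $\mathbb E\lambda(B^n)^{2\alpha}\le C$ for all multiples $n$ of $K$.

*Step 2: a run of ones contracts.* We claim that $\lambda(1^j)\le C2^{-j/2}$ for $j\ge2$. Let $G\in\mathcal K$ and $a=2^{j/2}$. We may assume $\int D=\int xD=0$. Let $Y$ be a sum of $2^j-1$ independent copies of $G$. Then
$$\|L_{1^j}D\|_{T_{1^j}G}=\sup_{|\psi|\le w}\ a\int D(x)\chi(x/a)\,dx,\qquad\chi(t)=\mathrm E\psi(t+Y/a).$$
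The variable $Y/a$ is a sum of three independent centered log-concave variables with variances in $[\frac14,1]$. Differentiating two of their densities gives $|\chi|+|\chi'|+|\chi''|\le Cw$. Thus $|\chi(t)-\chi(0)-t\chi'(0)|\le C(t^2+|t|^p)$, and the supremum is at most $C\|D\|/a$.

*Step 3: such a run occurs.* Let $j$ be a multiple of $K$ and $n=Jj$. Cut $B^n$ into $J$ segments of length $j$, and split it at the first segment equal to $1^j$. Submultiplicativity, independence and the Cauchy–Schwarz inequality give
$$\mathbb E\lambda(B^n)^\alpha\le C\lambda(1^j)^\alpha\,2^{-j}\sum_{i\ge0}(1-2^{-j})^{i/2}+C(1-2^{-j})^{J/2}.$$
The first term is at most $2C\lambda(1^j)^\alpha$, and $C$ does not depend on $j$ or $J$. Let $J\to\infty$ and then $j\to\infty$. ∎

### C. Contraction near log-concave laws

In the next lemma $F$ need not be log-concave, and it may be discrete.

**Lemma 9.** *There are $n_*$, $\delta>0$ and numbers $\Lambda(b)\ge4/\underline r(b)$, $b\in\{0,1\}^{n_*}$, with $\mathbb E\Lambda(B^{n_*})^\alpha\le\frac12$, such that the following holds. If $G$ is log-concave and $d(F,G)\le\delta$, then*
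$$d(T_bF,T_bG)\le\Lambda(b)\,d(F,G).$$
*Moreover, for all words $b$ of length at most $n_*$,*
$$d(T_bF,T_bG)+\Big|\log\frac{r(F,b)}{r(G,b)}\Big|\le C\,d(F,G). \tag{7}$$

*Proof.* Fix a word $b$ of length $n$. Constants in $O(\cdot)$ may depend on $n$. Let $F,G$ be standardized, with $\epsilon=\|F-G\|$ small. Let $F_k,G_k$ be their trajectories and $D_k=F_k-G_k$. With $P_F$ denoting convolution with the law $F$, we have exactly
$$D_{k+1}=\begin{cases}(P_{F_k}+P_{G_k})D_k&\text{if }b_{k+1}=1,\\ (2(1-G_k)-D_k)\,D_k&\text{if }b_{k+1}=0.\end{cases}$$
Thus $\|D_k\|=O(\epsilon)$, which together with (4) gives (7). By (3), $\sup|D_k|=O(\sqrt\epsilon)$.

Regard the recursion as a product of linear operators applied to $D_0$. Replacing each multiplier by $2(1-G_k)$ changes this product by $O(\sqrt\epsilon)$ in norm. Expand the result into $2^{S(b)}$ terms by choosing $P_{F_k}$ or $P_{G_k}$ at each one of $b$. The term with only $G$'s is $2^{-S(b)}L_b$.

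*Terms with at least one $G$.* We have $(P_{F_k}-P_{G_k})f=(D_k*f)'$. For a bounded Lipschitz function $\chi$ and $u=D_k*f$,
$$(P_{F_k}-P_{G_k})\,\chi P_{G_i}f=D_k*\big(\chi\cdot(g_i*f)\big)',$$
$$P_{G_i}\chi\,(P_{F_k}-P_{G_k})f=dg_i*(\chi u)-g_i*(\chi'u).$$
Both have norm $O(\epsilon)\|f\|$. So an $F$-convolution separated from a $G$-convolution only by multipliers can be turned into a $G$-convolution at cost $O(\epsilon)$. Repeating this shows that each of these terms is $2^{-S(b)}L_b+O(\epsilon)$.

*The term with only $F$'s.* This is a positive operator $A$, so its norm is $\sup A^*w/w$. The same formula holds for $2^{-S(b)}L_b$. The adjoints of all factors preserve the class of functions $\psi$ with $|\psi|+|\psi'|=O(w)$. On this class,
$$|(P_{F_k}^*-P_{G_k}^*)\psi(x)|=\Big|\int D_k(y)\psi'(x+y)\,dy\Big|=O(\epsilon)\,w(x).$$
Hence $\|A\|\le\lambda'(b)+O(\epsilon)$.

Adding the terms and using (4), we obtain
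$$d(T_bF,T_bG)\le\big(\lambda(b)+C_2\lambda'(b)+O(\sqrt\epsilon)\big)\epsilon ,$$
where $C_2$ bounds the norm of $\Pi$. Put $\Lambda=\lambda+C_2\lambda'+4/\underline r$. Choose $n_*$ by Lemma 8, and then choose $\delta$ small. ∎

### D. Proof of Theorem 2

Let $\Delta_n=\sup_{G,G'\in\mathcal K}d(T_{B^n}G,T_{B^n}G')$. This is bounded, and $\mathbb E\Delta_n$ is non-increasing. Put $V_i=\min(\Delta_{in_*},\delta)^\alpha$. By Lemma 9, $V_i$ is a supermartingale, and its conditional mean is at least halved in the next step whenever $\Delta_{in_*}\le\delta$.

By (5), there is $J$ such that $Jn_*$ consecutive ones bring $\Delta$ below $\delta/2$ from any state. Together these facts give $\mathbb EV_{i+J}\le(1-c)\mathbb EV_i$, and so
$$\mathbb E\Delta_n\le C2^{-cn}. \tag{8}$$

We now iterate backwards, as in [20]. The sets $\{\widehat{T_{B_{n-k}\cdots B_n}G}:G\in\mathcal K\}$ are compact and decrease in $k$. By (8), they almost surely shrink to a point $\Psi_n$. The sequence $\Psi_n$ is stationary, $\Psi_{n+1}=\widehat{T_{B_{n+1}}\Psi_n}$, and $d(T_{B^n}\Phi,\Psi_n)\le\Delta_n$.

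Suppose that the law $\pi$ of $\Psi_0$ has atoms, and let $\mathcal A$ be the finite set of the heaviest ones. The maps $\widehat T_i:G\mapsto\widehat{T_iG}$ are injective on $\mathcal K$. Indeed, $T_0$ squares $1-G$, while $T_1$ doubles the cumulants, which determine a log-concave law. Stationarity gives
$$\pi(\{G\})=\tfrac12\pi(\widehat T_0^{-1}\{G\})+\tfrac12\pi(\widehat T_1^{-1}\{G\}).$$
So each $G\in\mathcal A$ has a preimage in $\mathcal A$ under both maps, and both maps permute $\mathcal A$. By (5), $\mathcal A=\{\Phi\}$. But $T_0\Phi$ is not Gaussian, a contradiction. This proves part (1).

For part (2), let $\zeta_n=\log r(\Psi_{n-1},B_n)$, a bounded stationary ergodic sequence, and let $\gamma=\mathbb E\zeta_1$. By (7) and (8),
$$\Big|\log\sigma_n-\sum_{k=1}^n\zeta_k\Big|\le C\sum_{k\ge0}\Delta_k<\infty\quad\text{a.s.} \tag{9}$$
Hence $\frac1n\log\sigma_n\to\gamma$, and $0<\gamma<\frac14$ by Lemma 5(b).

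For the central limit theorem we use Gordin's martingale approximation. Let $\mathcal F_n=\sigma(B_k:k\le n)$. By (7), $|\mathbb E[\zeta_{n+k}\mid\mathcal F_n]-\gamma|\le C\,\mathbb E\Delta_{k-1}$. So $u_n=\sum_{k\ge1}\mathbb E[\zeta_{n+k}-\gamma\mid\mathcal F_n]$ is bounded.

The variables $\zeta_n-\gamma+u_n-u_{n-1}$ are stationary ergodic martingale differences. They satisfy the central limit theorem with some variance $v^2$. If $v=0$, then $\sum_{k=1}^n(\zeta_k-\gamma)$ is bounded by a constant. This fails for large $n$ on the event $B^n=1^n$, where every $\zeta_k$ equals $\frac12$. ∎

### E. Perturbed processes

A *perturbed process* is a sequence of laws $F_n$, with finite moments of all orders, such that $F_{n+1}$ is the law of
$$X+X'\ \text{ if }B_{n+1}=1,\qquad \min(X,X')+\eta_n\ \text{ if }B_{n+1}=0 .$$
Here $X,X'$ are iid with law $F_n$, the error $\eta_n$ may depend on them, and the joint law of $(X,X',\eta_n)$ is determined by $B^n$.

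Let $\tau_n=\mathrm{sd}(F_n)$ and $\Sigma_n=|X-\mathrm EX|_q$. For a constant $H$, consider the events

- **(H1)** $|\eta_n|_{2q}\le H$ for all large $n$;
- **(H2)** $\limsup_n\frac1n\sum_{k\le n}\tau_k>0$.

The following lemma, proved in the appendix, says that outliers cannot dominate forever.

**Lemma 10.** *Almost surely on (H1) and (H2), there is $M$ such that $\Sigma_n+1\le M\tau_n$ for infinitely many $n$.*

**Lemma 11.** *Almost surely on (H1) and (H2), $F_n$ follows $(\Psi_n,\sigma_n)$.*

*Proof.* Let $G_n=T_{B^n}\Phi$ and $e_n=d(F_n,G_n)+A/\tau_n$, where $A$ is a large constant. Let $\mathcal H_n$ be the event that $|\eta_k|_{2q}\le H$ for all $k\ge n$.

Suppose that $\mathcal H_n$ holds and $e_n\le\delta$, with $\delta$ decreased if necessary. Let $b$ consist of the next $i\le n_*$ bits. Coupling level by level gives variables with laws $F_{n+i}$ and $T_bF_n$ at $L^{p+1}$ distance at most $2^{n_*}H$.

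By (7), $\mathrm{sd}(T_bF_n)\ge\frac34\underline r(b)\tau_n$, and $\widehat{T_bF_n}$ has a bounded moment of order $p+1$. The standardized variables $Y,\tilde Y$ are therefore at $L^{p+1}$ distance at most $C/\tau_n$. By Hölder's inequality,
$$d(F_{n+i},T_bF_n)\le\mathrm E\big[|Y-\tilde Y|\,w(\max(|Y|,|\tilde Y|))\big]\le C/\tau_n .$$
Also $\tau_{n+i}\ge\frac12\underline r(b)\tau_n$, and
$$d(F_{n+i},G_{n+i})+\Big|\log\frac{\tau_{n+i}}{\sigma_{n+i}}-\log\frac{\tau_n}{\sigma_n}\Big|\le Ce_n. \tag{10}$$
For $i=n_*$, Lemma 9 gives
$$e_{n+n_*}\le\Lambda(b)\,d(F_n,G_n)+\frac C{\tau_n}+\frac{2A}{\underline r(b)\tau_n}\le\Lambda(b)\,e_n ,$$
provided that $A\ge2C/\min_b\Lambda(b)$.

The product of the factors $\Lambda^\alpha$ over successive blocks is a supermartingale. With probability at least $\frac12$ it never exceeds 2. By the strong law, it almost surely decays at an exponential rate that does not depend on the process. So if $e_n\le2^{-1/\alpha}\delta$, then with conditional probability at least $\frac12$, either $\mathcal H_n$ fails or $e_{n+in_*}$ decays at that rate. In the latter case (10), (8) and (3) show that the event $\mathcal S=\{F_n\text{ follows }(\Psi_n,\sigma_n)\}$ occurs, up to a null set, for a small absolute $\kappa$.

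Fix $M$. By (5), there is $j$ such that, whenever $\Sigma_n+1\le M\tau_n$, a run of $j$ ones gives $e_{n+j}\le2^{-1/\alpha}\delta$. At every such time $n\ge n_0$,
$$\mathbb P(\mathcal S\cup\mathcal H_{n_0}^c\mid\mathcal F_n)\ge2^{-j-1}.$$
By Lévy's zero–one law, $\mathcal S\cup\mathcal H_{n_0}^c$ occurs almost surely when there are infinitely many such times. This holds for all integers $M$ and $n_0$, so Lemma 10 completes the proof. ∎

### F. Proof of Theorem 3 and Corollary 4

It remains to verify (H1) and (H2) at each end of the interval.

*1) Good channels.* The laws of $\ell_n$ form a perturbed process with $\eta_n=\ell_n\boxplus\ell'_n-\min(\ell_n,\ell_n')$. We have $|\eta_n|\le\ln2$ if both arguments are nonnegative, and $|\eta_n|\le2(|\ell_n|+|\ell_n'|)$ always. Also $\Pr(\ell_n<0)\le Z_n$ and $|\ell_n|_k\le2^n|\ell_0|_k$. Therefore
$$|\eta_n|_{2q}\le\ln2+2^{n+2}|\ell_0|_{4q}(2Z_n)^{1/(4q)} .$$
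By (1), (H1) holds with $H=1$ almost surely on $\{Z_\infty=0\}$.

For (H2) we use the symmetry (2). It places a small mass far to the left of the mean, and this mass nearly doubles at each step.

Suppose that $\sum_{k\le n}\tau_k=o(n)$. Let $m_k=\mathrm E\ell_k\ge0$. Take $n$ large, and put $m=m_n$ and $n'=n+\lceil1.6m\rceil$. Since $m\ge-2\ln Z_n$, we have $n=o(m)$. So $\sum_{k\le n'}\tau_k=o(m)$, and there are $(0.8+o(1))m$ zeros among $B_{n+1},\dots,B_{n'}$. Define
$$t_n=0,\qquad t_{k+1}=t_k+B_{k+1}(m_k+10\tau_k),\qquad y_k=\Pr(\ell_k\le t_k).$$
The gap $m_k-t_k$ drops by $10\tau_k$ at a one and by at most $\tau_k+1$ at a zero. It therefore stays above $(0.2-o(1))m>10\tau_k$. Chebyshev's inequality gives $y_k\le0.01$ for $n\le k\le n'$.

If one input is at most $t_k$ and the other lies in $(t_k,m_k+10\tau_k]$, then the output is at most $t_{k+1}$. For $\boxplus$ this uses $t_k\ge0$. Hence $y_{k+1}\ge1.96\,y_k$. By (2), $y_n\ge0.98\,e^{-m-10\tau_n}$. Since $1.6\ln1.96>1$, we get $y_{n'}>1$ for large $n$, which is impossible. So (H2) holds, and Lemma 11 gives part (1).

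*2) Bad channels.* We need the following lemma, proved in the appendix.

**Lemma 12.** *If $W$ is unimodal, so are $W^+$ and $W^-$.*

The minus transform adds two independent copies of $\xi_n$. So the laws of $\xi_n$ form a perturbed process driven by the bits $1-B_n$, with
$$\eta_n=\ln\frac{\tanh(x/2)}{\tanh(|\ell_n+\ell_n'|/2)},\qquad x=\max(|\ell_n|,|\ell'_n|).$$
By concavity of $\tanh$, we have $\eta_n\ge-\ln2$. For $t\ge1$, the event $\eta_n>t$ forces $|\ell_n+\ell_n'|\le\min(1,e^{-t}x)$.

Let $e^{y/2}\varphi(y)$ be the density of $\ell_n$. Since $\int\varphi=Z_n\le1$, Lemma 12 gives $\varphi(y)\le1/(2|y|)$. On the event above, the joint density of $(\ell_n,\ell'_n)$ at $(y,y')$ is at most $\sqrt e\,\varphi(y)\varphi(y')$. If $|y|\ge|y'|$, then $y'$ lies in an interval of length $2e^{-t}|y|$ on which $\varphi\le1/|y|$. Thus
$$\Pr(\eta_n>t)\le4\sqrt e\,e^{-t}.$$
This proves (H1), and also that all moments of $\xi_n$ are finite.

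On $\{Z_\infty=1\}$ we have $\Pr(|\ell_n|\le1)\to1$, because $Z_n=\mathrm E[1/\cosh(\ell_n/2)]$. At the point corresponding to $|\ell_n|=y\le1$, the density of $\xi_n$ is $2\cosh(y/2)\sinh(y)\varphi(y)\le2$. Hence $\liminf\tau_n>0$, and (H2) holds. Lemma 11 gives part (2). ∎

*3) Proof of Corollary 4.* By Theorem 3, $\log\mathrm{sd}(\ell_n)-\log\sigma_n$ is almost surely bounded on $\{Z_\infty=0\}$. For fixed $k$, by (9), $\log\sigma_n$ differs by an almost surely bounded amount from $\log\mathrm{sd}(T_{B_{k+1}\cdots B_n}\Phi)$, which is independent of $B^k$. So the normal limit in Theorem 2 holds conditionally on any event of positive probability determined by finitely many bits. By approximation, it holds conditionally on $\{Z_\infty=0\}$. This event differs from $\{Z_n\le\frac12\}$ by probability $o(1)$. The bad channels are treated in the same way. ∎

## IV. Appendix

### A. Proof of Lemma 5

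(a) Every $G\in\mathcal K$ satisfies the Poincaré inequality $\mathrm{Var}f(X)\le12\,\mathrm Ef'(X)^2$ [18]. It extends to product measures with the same constant, and $|\nabla f_b|^2=2^{S(b)}$ almost everywhere.

(b) A sum of three independent variables whose densities have total variations $V_1,V_2,V_3$ has Fisher information at most $\frac12(V_1V_2+V_1V_3+V_2V_3)$ [19]. So $T_{11}G$ has Fisher information at most 6 for $G\in\mathcal K$.

Shifting all variables by $t$ shifts $f_b$ by $2^{S(b)}t$. Put $\phi(b)=2^{S(b)-|b|/2}$, where $|b|$ is the length of $b$. The Cramér–Rao inequality gives
$$\underline r(11b)\ge\phi(b)/\sqrt6\ge\phi(11b)/5 .$$

This bound and (a) give the exponents $0$ and $\frac14$. We improve both by means of one pattern. The standard deviation $\beta_k$ of the minimum of $2^k$ standard normal variables is of order $k^{-1/2}$. By the Berry–Esseen theorem and continuity on $\mathcal K$, we have $2^{-j/2}r(G,1^j0^k)\to\beta_k$ as $j\to\infty$, uniformly in $G$. Choosing $k$ and then $j$ large, we obtain a word $u=1^j0^k$ with
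$$\underline r(u)\ge10\,\phi(u),\qquad\sqrt{12}\,\overline r(u)\le\tfrac12\,2^{S(u)/2}.$$

Cut $B^n$ into blocks of length $|u|+2$, and let $t$ be the number of blocks equal to $u11$. Then
$$B^n=v_0\,u\,(11v_1)\cdots u\,(11v_t),$$
where $v_0$ is almost surely the same word for all large $n$. Multiplying the bounds,
$$\underline r(B^n)\ge\frac{\underline r(v_0)}{\phi(v_0)}\,\phi(B^n)\,2^t,\qquad\overline r(B^n)\le\sqrt{12}\,2^{S_n/2-t}.$$
Almost surely $S_n/n\to\frac12$, and $t/n$ tends to a positive constant. This proves (b).

(c) Let $a_k=\mathrm{sd}(T_{B^k}G)$, and let $\rho_k\le\infty$ be the distance from the mean of $T_{B^k}G$ to the nearer end of its support. We always have $\rho_k\ge a_k/e$. A one doubles $\rho_k$, and a zero lowers it by at most $a_k$.

Let $t$ be the time at which the first run of $j=\lfloor\frac12\log n\rfloor$ ones is completed. Then $t\le n/2$ with probability tending to 1, and $\rho_t\ge2^{j/2}a_t/e$. By (a),
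$$2^{-(S_n-S_t)}\rho_n\ge a_t\Big(2^{j/2}/e-\sqrt{12}\sum_{k\ge t}2^{-(S_k-S_t)/2}\Big).$$
Since $t$ is a stopping time, the sum has a finite mean that does not depend on $n$. So the bracket exceeds 1 with probability tending to 1. Using (a) again, $\rho_n/a_n\ge2^{(S_n-S_t)/2}/\sqrt{12}$, which exceeds $n^2$ with probability tending to 1. None of these events depends on $G$. ∎

### B. Proof of Lemma 10

Assume (H1) and $\tau_n=o(\Sigma_n+1)$. We show that (H2) almost surely fails.

Let $k\in\{q,2q\}$, and let $X$ have the law $F_n$, centered. Denote its one-sided moments by $\mu_n=\mathrm EX_-^k$ and $\nu_n=\mathrm EX_+^k$, and put $M_n=\mu_n+\nu_n$. Let
$$R_n=(\tau_n+1)(M_n+1)^{1-1/k}.$$
By our assumption, for every $\epsilon>0$ we have $R_n\le\epsilon M_n+C_\epsilon$ for all large $n$.

*A run of ones.* We have $|(x+y)_\pm^k-x_\pm^k-y_\pm^k|\le C(|x|^{k-1}|y|+|x||y|^{k-1})$. So a one doubles $\mu_n$ and $\nu_n$ up to an error $C\tau_nM_n^{1-1/k}$.

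Along a run of $t$ ones, $\tau_{n+t-j}=2^{-j/2}\tau_{n+t}$, and $M_{n+t-j}\le C2^{-j}M_{n+t}$ by the lower bound in Rosenthal's inequality. Since $\sum_j2^{j(1/k-1/2)}<\infty$, summing the errors gives
$$|\mu_{n+t}-2^t\mu_n|+|\nu_{n+t}-2^t\nu_n|\le CR_{n+t}.$$
In particular, for large $n$,
$$M_{n+t}\le2^{t+1}M_n+C. \tag{11}$$

*A zero.* Let $V=\min(X,X')$. Then
$$V_-^k=X_-^k+(X'_-)^k-\min(X_-,X'_-)^k,\qquad V_+=\min(X_+,X'_+),$$
and $\mathrm E\min(|X|,|X'|)^k\le\tau_nM_n^{1-1/k}$. Adding $\eta_n$ and centering moves $V$ by at most $\tau_n+2H$ in $L^k$. Thus $|\mu_{n+1}-2\mu_n|+\nu_{n+1}\le CR_n$.

*Blocks.* Cut the sequence into blocks $1^t0$. For every $\epsilon>0$ and every late block, running from $n$ to $n'=n+t+1$, the last two paragraphs give
$$|\mu_{n'}-2^{t+1}\mu_n|+\nu_{n'}\le\epsilon2^{t+1}M_n+C_\epsilon. \tag{12}$$

First take $k=2q$ and $\epsilon=0.1$. Then (12) gives $M_n=O(2.2^n)$ at the ends of blocks. By the Cauchy–Schwarz inequality, the $q$-th moment is $O(1.5^n)$ there.

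Now take $k=q$. The run lengths $t_i$ are iid geometric, so we can fix $\epsilon\le0.01$ such that $\omega_i=(\epsilon2^{t_i+2})^{1/q}$ has mean less than 1.

Suppose that $\mu_n\ge\max(\nu_n,100C_\epsilon)$ at the end of some late block. Then the right side of (12) is at most $0.03\cdot2^{t+1}\mu_n$. So the same condition holds at $n'$, and $\mu_{n'}\ge1.94^{\,n'-n}\mu_n$. Iterating contradicts the bound $O(1.5^n)$.

Hence $\mu_n\le\nu_n+100C_\epsilon$ at the ends of all late blocks. For the $i$-th block, (12) now yields
$$\Sigma_{n'}\le\omega_i\Sigma_n+C .$$

Extend $\{t_i\}$ to a two-sided iid sequence, and let $Y_i=1+\omega_i+\omega_i\omega_{i-1}+\cdots$. This sequence is stationary and integrable. By induction, $\Sigma$ at the end of block $i$ is at most $C'Y_i$, for a finite random $C'$.

By (11), the sum of $\Sigma_n$ over a late block $i+1$ is at most $CC'(t_{i+1}+1)2^{t_{i+1}/q}Y_i$. Apart from the factor $C'$, this is stationary and integrable, since $t_{i+1}$ is independent of $Y_i$. The ergodic theorem gives $\sum_{j\le n}\Sigma_j=O(n)$. Therefore $\sum_{j\le n}\tau_j=o(n)$. ∎

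### C. Proof of Lemma 12

The plus transform replaces $\varphi$ by $\varphi*\varphi$. A convolution of even unimodal functions is even and unimodal, as one sees by writing them as mixtures of indicators of symmetric intervals.

For the minus transform, a change of variables shows that $\xi$ has density
$$e^{z/2}(\sinh z)^{-3/2}h(z),\qquad h(z)=\sqrt2\,\varphi\big(-\ln\tanh(z/2)\big).$$
So $W$ is unimodal exactly when $h$ is non-decreasing. Adding two independent copies of $\xi$ replaces $h$ by
$$\int_0^zu^{3/2}h(x)h(y)\,dx,\qquad y=z-x,\quad u=\coth x+\coth y .$$
The function $h$ is a mixture of indicators of half-lines $(x_0,\infty)$, with $x_0>0$ because the density is integrable. It therefore suffices to show that $J(z)=\int_{x_0}^{z-y_0}u^{3/2}dx$ is non-decreasing for $z>x_0+y_0$.

Let $x_*$ be the point of $[x_0,z-y_0]$ nearest to $z/2$, and let $y_*=z-x_*$. Split the integral at $x_*$, and use $y$ as the variable in the second part. Differentiation gives
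$$J'(z)=u(x_*,y_*)^{3/2}-\frac32\int_{x_0}^{x_*}\frac{u^{1/2}}{\sinh^2y}\,dx-\frac32\int_{y_0}^{y_*}\frac{u^{1/2}}{\sinh^2x}\,dy .$$
Each range of integration is a single point or lies in $(0,z/2]$.

Put $a=\coth(z/2)$ and $c=\coth z=(a+1/a)/2$. By convexity, $u\ge2a$. With $Y=\coth y$ we have $u=(Y^2-1)/(Y-c)$, so
$$J'(z)\ge(2a)^{3/2}-3\int_c^a\sqrt{\frac{Y^2-1}{Y-c}}\,dY .$$
On this range $\sqrt{Y^2-1}\le Y\sqrt{1-a^{-2}}$. The subtracted term is therefore at most
$$3\sqrt{1-a^{-2}}\int_c^a\frac{Y\,dY}{\sqrt{Y-c}}=(2a)^{3/2}\,(1-a^{-2})\Big(1+\frac{a^{-2}}2\Big)\le(2a)^{3/2}.$$
Hence $J'(z)\ge0$. ∎
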